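# A Counting Proof of the Minimum Risk Property of the Generalized k-Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

Patrick and Fischer's theorem states that the generalized k-Nearest Neighbor rule minimizes conditional risk when each class density is uniform on its tolerance region containing the candidate. A short, self-contained proof is given for any number of classes, any loss matrix, and any sequence of Tukey cuts with prescribed ranks. Its one substantial step is a selection of v points out of n + 1. The distribution of the coverages is never calculated.

Conditional risk is evaluated as in the original argument: the regions are held fixed and their coverages are averaged over their sampling distributions. An example shows that the statement is false if the risk is instead computed from the true densities.

The two-class performance formulas for spherical regions are also obtained by counting. For densities positive and continuous at the candidate, the limiting formula is proved without the uniformity approximation.

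## I. INTRODUCTION

The following problem of supervised discrimination is considered. A candidate sample $x$ comes from one of the classes $\omega_1,\dots,\omega_M$. Class $\omega_i$ has known probability $P_i$ and unknown density $f(x\mid\omega_i)$, and it is represented by $n_i$ independent training samples. The $M$ training sets are independent. Deciding $\omega_a$ when $\omega_i$ is active costs $L_{ai}$. With known densities, the Bayes rule would select an index $a$ minimizing

$$\sum_{i=1}^M L_{ai}P_i f(x\mid\omega_i). \tag{1}$$

Patrick and Fischer [1] substitute in (1) a density estimate formed from tolerance regions. The estimate extends that of Loftsgaarden and Quesenberry [2], and the resulting rule includes the two-class k-Nearest Neighbor rule studied by Cover and Hart [3]. Theorem 1 of [1], credited there to Patrick [4], asserts that the rule minimizes conditional risk under a uniformity hypothesis. The argument divides the space into elementary cells, establishes a two-part lemma on conditional probabilities, and then takes the mean of the Beta law for coverages. That law is quoted from the theory of tolerance regions.

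The objective here is a proof which needs none of these steps. *First*, the candidate is placed among the training samples, and the cuts are applied to all $n+1$ points. Exactly $v$ points survive, and the candidate is in the tolerance region precisely when it is a survivor. *Second*, a linear expression is minimized. The complete argument is Appendix I, which invokes no result on tolerance regions, order statistics, or conformal prediction.

The meaning of conditional risk requires attention. We use the meaning given to it by Eqs. (3), (4), and (12) of Appendix I of [1], in which the regions are fixed and each coverage is averaged over its sampling distribution. No optimality is claimed for the risk under the true densities, since that assertion is false.

Tolerance regions are defined in Section II and the density estimate in Section III. The theorem is stated in Section IV. Performance is treated in Section V, and the example concerning conditional risk is in Section VI.

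## II. DISTRIBUTION FREE TOLERANCE REGIONS

Distribution-free tolerance regions originate with Wilks [5], and the sequential construction with Tukey [6]. For recent treatments of nested cuts through Beta laws, see Biau and Devroye [7] and Walther and Zhao [8]. The idea of treating a new sample symmetrically with the old ones is the basis of conformal prediction. Vovk, Gammerman, and Shafer [9] showed that classical tolerance regions are conformal predictors (see also [10, Appendix A]), and theirs is the work closest to our Lemma 1. Neither that idea nor the value $v/(n+1)$ is new. Our simplification is to carry the idea through arbitrary nested cuts in one induction, with no conformity scores and no conditional distributions.

Let $x^1,\dots,x^n$ be independent samples from a single density $f$ on an observation space in $\mathbb R^L$. An *ordering function* is a measurable real function whose level sets have zero volume, so that ties have probability zero. The *weight* of a region is one more than the number of training samples inside it.

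A cut divides a region of weight $w$ at the $u$-th smallest value of an ordering function $\phi$ among its samples, where $1\le u<w$. The boundary belongs to neither part. The lower part has weight $u$. The upper part has weight $w-u$, and it is the lower part of the cut specified by $-\phi$ and $w-u$. Tukey's construction is a prescribed list of such cuts, beginning with the whole space.

To describe one of the final regions, we retain only the cuts leading to it and change signs where needed. The region is thus specified by ordering functions $\phi_1,\dots,\phi_d$ and integers

$$n+1=w_0>w_1>\dots>w_d=v\ge1 .$$

It is the last of the sets $C_0\supset C_1\supset\dots\supset C_d$, where $C_0$ is the whole space and

$$C_j=\{x\in C_{j-1}:\phi_j(x)<h_j\}. \tag{2}$$

Here $h_j$ is the $w_j$-th smallest value of $\phi_j$ among the training samples in $C_{j-1}$. The *coverage* of the region is $U=\int_{C_d}f(x)\,dx$.

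This description includes the sequential partitions of [1]. It also includes the spherical regions, for which $d=1$ and $\phi_1$ is the distance from a given point.

## III. ESTIMATION

A construction is carried out for each class, and it may differ from class to class. Fix a candidate $x$ lying on no boundary. Let $\mathscr I_i$ be the region of class $\omega_i$ containing $x$, with weight $v_i$, coverage $U_i$, and volume $0<\Phi_i\le\infty$. The estimate of [1] is

$$\hat f(x\mid\omega_i)=\frac{v_i}{(n_i+1)\Phi_i}, \tag{3}$$

with $1/\infty=0$.

## IV. DECISION RULES

The generalized k-Nearest Neighbor rule decides a class $\omega_a$ for which

$$\sum_{i=1}^M L_{ai}P_i\hat f(x\mid\omega_i)\quad\text{is least.} \tag{4}$$

For zero-one loss, it decides a class for which

$$\frac{P_av_a}{(n_a+1)\Phi_a}\quad\text{is greatest.} \tag{5}$$

These are rules (13) and (14) of Appendix I of [1].

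Suppose that $f(\cdot\mid\omega_i)$ is constant on $\mathscr I_i$ for each $i$. Then $f(x\mid\omega_i)=U_i/\Phi_i$, and the coverages are the only unknowns in (1).

The *conditional risk* $R_a(x)$ of deciding $\omega_a$ is the following average of (1). The index and volume of each $\mathscr I_i$ are held at their observed values. Each $U_i$ is given the distribution which the coverage of the region with that index has in repeated training. As in [1], we do not divide by the density of the candidate, which is the same for all decisions.

**THEOREM 1.** *Let the regions of each class be formed by Tukey's construction, and let $f(\cdot\mid\omega_i)$ be uniform on the region $\mathscr I_i$ containing $x$, for $i=1,\dots,M$. For arbitrary class probabilities, sample sizes, and losses, rule (4) minimizes the conditional risk just defined among all decisions at $x$, randomized or not. For zero-one loss, rule (5) does so.*

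The proof is in Appendix I. Since the conclusion is pointwise, it covers both cases discussed in [1].

*Case 1.* The regions are spheres centered at the candidate, and they are constructed anew for each $x$.

*Case 2.* The partitions are constructed once, before any candidate is received. If uniformity holds on all regions, integration over $x$ shows that (4) also minimizes the total conditional risk $\int R_{a(x)}(x)\,dx$ over all rules $a(\cdot)$.

## V. THEORETICAL PERFORMANCE

The probabilities in this section are ordinary probabilities under fixed densities on $\mathbb R^L$. Take two classes, zero-one loss, and a fixed candidate $x^c$. Let $\mathscr I_i$ be the open ball, in any fixed norm, which is centered at $x^c$ and extends to the $v_i$-th nearest sample of class $\omega_i$. Assume that $P_i$ and $W_i=f(x^c\mid\omega_i)$ are positive, and put

$$\theta_i=\frac{P_iv_iW_i}{n_i+1},\qquad Q(r)=\Pr[U_2<rU_1].$$

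Rule (5) decides $\omega_2$ with probability

$$P_{2,1}=\Pr\left[W_2\Phi_2<(\theta_2/\theta_1)\,W_1\Phi_1\right]. \tag{6}$$

The approximation $U_i=W_i\Phi_i$, adopted in [1], replaces (6) by $Q(\theta_2/\theta_1)$.

**THEOREM 2.** (a) *For $0<r\le1$,*

$$Q(r)=\frac{n_1!\,n_2!}{(v_1-1)!\,(v_2-1)!}\sum_{j=0}^{n_2-v_2}\frac{(-1)^j\,r^{v_2+j}\,(v_1+v_2+j-1)!}{j!\,(n_2-v_2-j)!\,(v_2+j)\,(n_1+v_2+j)!}. \tag{7}$$

*For $r>1$, $Q(r)$ is one minus this expression with the classes interchanged and $1/r$ in place of $r$.*

(b) *Let both densities be continuous at $x^c$, let $v_1,v_2$ be fixed, and let $n_1,n_2\to\infty$ at any rates. Then the exact probability (6) and its approximation $Q(\theta_2/\theta_1)$ both converge to*

$$B(c)=\frac1{(1+c)^k}\sum_{j=v_2}^{k}\binom kj c^j,\qquad k=v_1+v_2-1,\quad c=\frac{P_2v_2W_2}{P_1v_1W_1}. \tag{8}$$

The two parts are proved in Appendices II and III. Part (a) is Eq. (12) of [1]. For $v_1=v_2=v$, (8) is the binomial expression familiar from [3]. It is also Eq. (13) of [1], where $\binom{2v-1}{v}$ is a misprint for $\binom{2v-1}{j}$.

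With $\eta_2=P_2W_2/(P_1W_1+P_2W_2)$, the probability of error at $x^c$ is $\eta_2(1-P_{2,1})+(1-\eta_2)P_{2,1}$, because the class of the candidate is independent of the training samples.

## VI. EXAMPLE

This example explains why conditional risk is understood as in Section IV. Let the observation space be $[0,1]$, let both densities equal 1, and take $P_1=2/3$, $P_2=1/3$, and zero-one loss. Each class has one training sample $X_i$, at which its only cut is made. The uniformity hypothesis holds exactly.

To the left of both samples, (5) compares $1/(3X_1)$ with $1/(6X_2)$. On the event $X_2<X_1/2$, which has probability $1/4$, it therefore decides $\omega_2$ throughout $(0,X_2)$. Its true probability of error, given these samples, is at least $1/3+X_2/3$. Always deciding $\omega_1$ gives $1/3$. Thus the theorem is false for the risk computed from the true densities.

Nor can the averaging in Section IV be regarded, in general, as a posterior expectation under a proper prior. Draw a density on the line from any prior, and then draw two samples $X,X'$ from it. Let $U$ be the coverage of $(-\infty,X)$. If $E[U\mid X]=1/2$, then $E[\operatorname{sgn}(X-X')\mid X]=0$. Interchanging $X$ and $X'$ now gives the contradiction

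$$0=E[\arctan X\cdot\operatorname{sgn}(X-X')]=\tfrac12E\,|\arctan X-\arctan X'|>0 .$$

This is the one-sample case of an impossibility result of Hill [11]. Lane and Sudderth [12] showed that finitely additive models escape it. Equation (12) of Appendix I of [1] must therefore be read as an average over the sampling distribution, which is how it is justified there.

## CONCLUSIONS

Under the uniformity hypothesis, and with conditional risk evaluated as in [1], the optimality of the generalized k-Nearest Neighbor rule follows from a selection of $v$ points out of $n+1$. Counting also yields the performance formulas for spherical regions. The theorem does not assert optimality against the true densities.

## APPENDIX I. MINIMUM CONDITIONAL RISK ARGUMENT

**LEMMA 1.** *For every density $f$, the coverage of the region $C_d$ in (2) has mean $v/(n+1)$.*

*Proof.* Draw one more sample $z$ from $f$, so that $E[U]=\Pr[z\in C_d]$. Ignore ties, which have probability zero. Let $S_0$ consist of all $n+1$ samples, and let $S_j$ consist of the $w_j$ members of $S_{j-1}$ with the smallest values of $\phi_j$. We claim that

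> $z\in C_j$ if and only if $z\in S_j$, and in that case the samples lying in $C_j$ are exactly those of $S_j$.

This is clear for $j=0$. Assume it for $j-1$. If $z\notin S_{j-1}$, then $z$ is in neither $C_j$ nor $S_j$. If $z\in S_{j-1}$, the training samples in $C_{j-1}$ are the other members of $S_{j-1}$. Both $z\in C_j$ and $z\in S_j$ then say that fewer than $w_j$ of these others precede $z$ in the order of $\phi_j$. When this happens, both sets of samples consist of $z$ and the lowest $w_j-1$ of the others. The claim follows.

The set $S_d$ has $v$ members, chosen without regard to the order in which the samples were drawn. Each of the $n+1$ samples is therefore equally likely to belong to it, and $\Pr[z\in S_d]=v/(n+1)$. ∎

*Proof of Theorem 1.* By uniformity, (1) equals $\sum_i L_{ai}P_iU_i/\Phi_i$. Averaging the coverages by Lemma 1 gives

$$R_a(x)=\sum_{i=1}^M L_{ai}P_i\frac{v_i}{(n_i+1)\Phi_i}=\sum_{i=1}^M L_{ai}P_i\hat f(x\mid\omega_i).$$

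Rule (4) selects the least of these $M$ numbers, and a randomized decision incurs a weighted average of them. For zero-one loss, $R_a(x)=\sum_iP_i\hat f(x\mid\omega_i)-P_a\hat f(x\mid\omega_a)$, which gives (5). ∎

*Remark.* The same proof permits $\phi_j$ to be chosen measurably from the unordered set of training samples outside $C_{j-1}$, for example from earlier cut points. In defining $S_j$, choose $\phi_j$ from $S_0\setminus S_{j-1}$, which is that set whenever $z\in C_{j-1}$. Ties still have probability zero, since a function chosen from any one of the finitely many subsets of the samples is independent of the remaining samples.

## APPENDIX II

We prove Theorem 2(a). For a sample of class $\omega_i$, the $\omega_i$-probability of the ball about $x^c$ extending to that sample is uniform on $[0,1]$. Hence $U_i$ is the $v_i$-th smallest of $n_i$ independent uniform variables.

Let $r\le1$, and divide the variables of class 2 by $r$. We then have $n_1$ independent marks of class 1, uniform on $[0,1]$, and $n_2$ of class 2, uniform on $[0,1/r]$. In these terms, $Q(r)$ is the probability that at least $v_2$ marks of class 2 precede the $v_1$-th mark of class 1.

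We first count for a specified set of $m$ marks of class 2; a related use of ranks appears in Marques [13]. All $m$ fall in $[0,1]$ with probability $r^m$. Given this, they and the $n_1$ marks of class 1 are in uniformly random order. They all precede the $v_1$-th mark of class 1 exactly when they lie among the first $v_1+m-1$ places. The probabilities of these events, summed over all sets of size $m$, total

$$T_m=\binom{n_2}{m}r^m\binom{v_1+m-1}{m}\Big/\binom{n_1+m}{m}.$$

By inclusion-exclusion [14, Chap. IV, Sec. 5], the probability that at least $v$ of $n$ events occur is $\sum_{m=v}^n(-1)^{m-v}\binom{m-1}{v-1}T_m$, where $T_m$ is the sum of the probabilities of their $m$-fold intersections. Taking $n=n_2$, $v=v_2$, and $m=v_2+j$ gives (7).

For $r>1$, use $Q(r)=1-\Pr[U_1<U_2/r]$. ∎

## APPENDIX III

We prove Theorem 2(b). The main step is that, for any $b>0$ and any $r$ depending on the sample sizes,

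$$rn_2/n_1\to b\quad\text{implies}\quad Q(r)\to B(b). \tag{9}$$

By passing to subsequences, we may treat $r\le1$ and $r>1$ separately.

Suppose $r\le1$, and use the marks of Appendix II. The number $K$ of class 2 marks in $[0,1]$ has mean $rn_2$ and variance at most $rn_2$, so $K/n_1\to b$ in probability. Given $K$, the $n_1+K$ marks in $[0,1]$ are in uniformly random order. Their first $k$ labels are thus drawn without replacement from a growing population, in which the proportion of class 2 tends to $b/(1+b)$.

Any specified sequence of $k$ labels, with $j$ of class 2, therefore has conditional probability tending in probability to $b^j/(1+b)^k$. The $v_2$-th mark of class 2 precedes the $v_1$-th of class 1 exactly when $j\ge v_2$. Summation and bounded convergence give (9).

If $r>1$, interchanging the classes gives the limit

$$1-\frac1{(1+b)^k}\sum_{j=v_1}^k\binom kj b^{k-j}=B(b).$$

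This proves (9).

Now take $r=\theta_2/\theta_1$. Then $rn_2/n_1\to c$, so $Q(r)\to B(c)$.

It remains to remove the approximation. By Lemma 1, $U_i\to0$ in probability. Every ball about $x^c$ has positive probability, so the radius of $\mathscr I_i$ also tends to zero in probability. Continuity at $x^c$ gives $U_i/(W_i\Phi_i)\to1$ in probability. Hence, by (6), for each $0<\varepsilon<1$,

$$Q((1-\varepsilon)r)-o(1)\le P_{2,1}\le Q((1+\varepsilon)r)+o(1).$$

By (9), the two bounds tend to $B((1-\varepsilon)c)$ and $B((1+\varepsilon)c)$. Letting $\varepsilon\to0$ completes the proof. ∎

## REFERENCES

1. E. A. PATRICK AND F. P. FISCHER, III, A generalized k-nearest neighbor rule, *Information and Control* **16** (1970), 128–152.
2. D. O. LOFTSGAARDEN AND C. P. QUESENBERRY, A nonparametric estimate of a multivariate density function, *Ann. Math. Statist.* **36** (1965), 1049–1051.
3. T. M. COVER AND P. E. HART, Nearest neighbor pattern classification, *IEEE Trans. Information Theory* **IT-13** (1967), 21–27.
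4. E. A. PATRICK, "Distribution Free, Minimum Conditional Risk Learning Systems," Purdue Technical Report TR-EE66-18, 1966 (as cited in [1]).
5. S. S. WILKS, Determination of sample sizes for setting tolerance limits, *Ann. Math. Statist.* **12** (1941), 91–96.
6. J. W. TUKEY, Non-parametric estimation II. Statistically equivalent blocks and tolerance regions—the continuous case, *Ann. Math. Statist.* **18** (1947), 529–539.
7. G. BIAU AND L. DEVROYE, Cellular tree classifiers, arXiv:1301.4679, 2013.
8. G. WALTHER AND Q. ZHAO, Beta-trees: Multivariate histograms with confidence statements, arXiv:2308.00950, 2023.
9. V. VOVK, A. GAMMERMAN, AND G. SHAFER, "Algorithmic Learning in a Random World," Springer, New York, 2005.
10. V. VOVK, Conditional validity of inductive conformal predictors, arXiv:1209.2673, 2012.
11. B. M. HILL, Posterior distribution of percentiles: Bayes' theorem for sampling from a population, *J. Amer. Statist. Assoc.* **63** (1968), 677–691.
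12. D. A. LANE AND W. D. SUDDERTH, Diffuse models for sampling and predictive inference, *Ann. Statist.* **6** (1978), 1318–1336.
13. P. C. MARQUES F., Universal distribution of the empirical coverage in split conformal prediction, arXiv:2303.02770, 2023.
14. W. FELLER, "An Introduction to Probability Theory and Its Applications," Vol. I, 3rd ed., Wiley, New York, 1968.
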